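# Online Clustering of Processes That May Stop

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online clustering of sequences generated by $k$ unknown stationary ergodic distributions is studied without the usual assumption that every sequence keeps growing. Sequences may stop without notice, at data-dependent times, and may depend on each other arbitrarily. A polynomial-time algorithm is given that is almost surely consistent when nothing stops. With any prescribed probability $1-\delta$ it also tolerates any number of stops, provided each stopped sequence has a growing one of the same distribution within a known range of indices. It then also recovers every stopped sequence that a maximum-likelihood oracle would recover. The value $\delta=0$ is unattainable. If it is only known that at most $s$ sequences stop and that each cluster has $r$ growing members, the optimal probability of consistency is exactly $1/(1+\lfloor s/r\rfloor)$ when stopped sequences may be corrupted. When they are genuine samples and $s<kr$, it is exactly $1/(1+\lfloor s/2r\rfloor)$.

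## 1 Introduction

A learner observes a growing collection of time series. At each time-step some of them are extended and new ones may appear. Each series has one of $k$ unknown stationary ergodic distributions, and the learner must group the series by distribution.

Khaleghi, Ryabko, Mary and Preux [7, Theorem 3.1] showed that, for known $k$, every fixed finite set of series can almost surely be clustered correctly from some time on. They allow any dependence between the series, but require the length of *every* series to tend to infinity. This paper removes that requirement and determines the price of doing so.

**Motivation.** Users leave and sensors fail, often without notice. A series that stops early may look unlike its own distribution forever. One such series can defeat the algorithm of [7]: if two true distributions are close, it is chosen as a cluster centre and the two clusters are merged. Discarding slow series does not solve the problem, since a slow series may be the only member of its cluster.

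**Results.** Theorem 3.1 contains the consistency theorem of [7] as the case in which nothing stops. It allows infinitely many series to stop, and it gives a guarantee for the stopped series too. The main observation is that a long series reveals how fast its distribution's frequencies converge. It can therefore tell whether another series is long enough to be trusted.

Theorem 3.2 gives matching upper and lower bounds on the best possible probability of consistency. It also shows that the failure probability in Theorem 3.1 cannot be removed, and neither can the index condition when $k\ge3$.

**Related work.** The notion of consistency comes from [10]. The closest results are those of [7] and its journal version [8], whose concluding discussion raises the problem of sequences that stop growing and may be unrepresentative. The monograph [12] surveys the area. The extensions to covariance-based clustering [9] and to piecewise stationary data [6] also let all lengths diverge.

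Several of our tools have precedents. Andrews [1] calibrates a test for a short sample on the windows of a long ergodic one. Avigad, Gerhardy and Towsner [2] show that rates of convergence can be computed for a given computable ergodic system. Accepting the first certificate that looks valid is identification by enumeration [5]. Our counterexamples use slowly switching processes, as in Ryabko's proof that homogeneity cannot be tested [11]. They also use the Baire category theorem; for topological arguments about testability see [3]. The difficulty of telling a stopped source from a slow one is familiar from distributed computing [4].

**Outline.** Section 2 sets up the problem. Section 3 contains the algorithms, theorems and proofs. Section 4 lists what remains open.

## 2 Preliminaries

**Notation.** Let $B^{m,l}$ be the partition of $\mathbb R^m$ into half-open dyadic cubes of side $2^{-l}$. For a finite sequence $\mathbf x$ and $B\in B^{m,l}$, let $\nu(\mathbf x,B)$ be the fraction of the length-$m$ windows of $\mathbf x$ that lie in $B$, or $0$ if $|\mathbf x|<m$. For a process $\rho$, put $\nu(\rho,B):=\rho(B)$.

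Enumerate all the cubes as $B_1,B_2,\dots$, with $B_a$ of dimension at most $a$. For finite sequences or processes $\mathbf x,\mathbf y$, define
$$D_q(\mathbf x,\mathbf y):=\max_{a\le q}|\nu(\mathbf x,B_a)-\nu(\mathbf y,B_a)|.$$
This pseudometric takes the place of the distributional distance used in [7]. It is nondecreasing in $q$, and for distinct processes it is positive once $q$ is large.

We use Birkhoff's theorem: under a stationary ergodic law, the averages of a bounded measurable function over the shifts of the sequence converge almost surely to its expectation. "Eventually" means for all large $t$.

**Online Clustering Protocol.** Let $\rho_1,\dots,\rho_k$ be distinct unknown stationary ergodic laws, with $k\geq2$ known. Let $c:\mathbb N\to1..k$ be an unknown surjection. Row $X^i$ of an infinite random matrix $\mathbf X$ has law $\rho_{c(i)}$, and the joint law of the rows is arbitrary.

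At time $t$ the learner sees $\mathbf x_i^t=X^i_{1..n_i(t)}$ for $i\le N(t)$. The lengths $n_i(t)$ are nondecreasing in $t$ and positive exactly for $i\le N(t)$, and $N(t)\to\infty$. This *schedule* may depend on the whole of $\mathbf X$. Row $i$ *grows* if $n_i(t)\to\infty$, and *stops* otherwise. The learner is not told which rows stop.

We call this the *faithful* model. In the *corrupted* model, the symbols shown in the stopped rows may also be replaced by arbitrary ones.

An algorithm maps its observations up to time $t$ to a partition of $1..N(t)$. It may use randomness independent of the data and the schedule.

**Definition 2.1 (Consistency).** A run of an algorithm is *consistent on* $I\subseteq\mathbb N$ if, for all $i,j\in I$, it eventually puts $i$ and $j$ together when $c(i)=c(j)$, and eventually keeps them apart otherwise.

The guarantee of [7] is almost sure consistency on $\mathbb N$ when all rows grow. A stopped row may be misclassified even by someone who knows the laws, so for stopped rows we compare with such an oracle. Fix a precision $b\in\mathbb N$. For $\mathbf x\in\mathbb R^n$, let $[\mathbf x]$ be the cube of $B^{n,b}$ containing $\mathbf x$.

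**Definition 2.2 (Recoverable Rows).** Row $i$ is *recoverable* if it grows, or if it stops with final content $\mathbf x$ and $\rho_{c(i)}([\mathbf x])>\rho_a([\mathbf x])$ for all $a\ne c(i)$.

For integer-valued data, the second case says that maximum likelihood with known laws classifies the row correctly.

**Settling Times.** For a finite or infinite sequence $\mathbf z$, let
$$\tau_q(\mathbf z):=\min\{\ell\ge1:\ D_q(\mathbf z_{1..n},\mathbf z_{1..n'})\le 1/q\ \text{ for all integers }\ell\le n,n'\le|\mathbf z|\},$$
with $\min\emptyset=\infty$. Note that $\tau_q(\mathbf z)\le|\mathbf z|$. A sequence $\mathbf y$ of finite length $m$ estimates the tail of $\tau_q$ from its own suffixes:
$$F_q(\mathbf y,\ell):=\frac1m\,\#\{a\le m:\ \tau_q(\mathbf y_{a..m})>\ell\}.$$
Fix $\delta\in(0,1)$ and put $\alpha_{q,i}:=\delta2^{-q-i}$. At time $t$, row $j$ *doubts row $i$ at level $q$* if
$$F_q(\mathbf x_j^t,n_i(t))\ge\alpha_{q,i}.$$

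## 3 Theoretical Results

Fix any nondecreasing $\varphi:\mathbb N\to\mathbb N$ with $\varphi(i)\ge i$, and any integers $Q(t)\to\infty$. Consider the condition

> **(C)** For every stopped row $i$ there is a growing row $j\le\varphi(i)$ with $c(j)=c(i)$.

It is vacuous in the setting of [7]. It holds with $\varphi(i)=i$ if the first row of each cluster grows. It holds with $\varphi(i)=\max\{i,M\}$ if each cluster has a growing row among the first $M$. It places no restriction on the number of stops or on the speeds of growth.

**Theorem 3.1.** Consider Alg 1 in the faithful model.

**i.** There are events $\Omega_0$ and $\Omega_\delta$, determined by $\mathbf X$ alone, with $P(\Omega_0)=1$ and $P(\Omega_\delta)\ge1-\delta$, such that:

- on $\Omega_0$, the algorithm is consistent on $\mathbb N$ for every schedule in which all rows grow;
- on $\Omega_\delta$, it is consistent on the recoverable rows for every schedule satisfying (C).

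**ii.** Given the values of $\varphi$, time-step $t$ takes $\mathcal O(kQ(t)^2N(t)n_{\max}^2)$ arithmetic operations, where $n_{\max}:=\max_i n_i(t)$.

> **Algorithm 1: Clustering with Trusted Rows** (time-step $t$)
>
> For $q=1,\dots,Q(t)$:
>
> 1. Let $J:=1..\min\{\varphi(q),N(t)\}$. Call a row *trusted* if no row of $J$ doubts it at level $q$.
> 2. Scan the trusted rows $i\le q$ in order. Keep a row if its $D_q$-distance to every row already kept exceeds $5/q$. End the scan once $k$ centres $z_1,\dots,z_k$ are kept. If fewer are found, go to the next $q$.
> 3. Give each trusted row the label of its $D_q$-nearest centre.
> 4. Let $\mathbf y_a$ be the longest trusted row of $J$ with label $a$. Give each untrusted row $i$ a label $a$ maximizing $\nu(\mathbf y_a,[\mathbf x_i^t])$. Output the resulting partition and end the time-step.
>
> If no level succeeds, output a single cluster. Ties go to the smallest index.

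Next we drop (C). For $r\in\mathbb N$ and $s\in\{0,1,\dots,\infty\}$, call an instance *admissible* if, almost surely, each cluster has at least $r$ growing rows and at most $s$ rows stop.

The *confidence* of an algorithm is the infimum, over admissible instances, of the probability that it is consistent on the growing rows. Let $p_F(k,r,s)$ and $p_C(k,r,s)$ be the suprema of the confidence over all algorithms, in the faithful and corrupted models respectively. We read $1/\infty$ as $0$.

**Theorem 3.2.**

**i.** In the corrupted model,
$$p_C(k,r,s)=\frac1{1+\lfloor s/r\rfloor}.$$

**ii.** In the faithful model, $p_F(2,r,s)=1$. For $k\ge3$ and $L:=\lfloor s/2r\rfloor$,
$$\frac1{1+L}\le p_F(k,r,s)\le\frac1{1+\min\{L,\lfloor (k-1)/2\rfloor\}}.$$
Thus $p_F=1/(1+L)$ whenever $k>2L$, and in particular whenever $s<kr$. Moreover, $p_F=1$ if and only if $k=2$ or $s<2r$.

**iii.** In either model, an algorithm with confidence exactly $1$ exists if and only if $s<r$. Also, no algorithm is almost surely consistent on the growing rows of all faithful instances that satisfy (C) with $\varphi(i)=i$ and have at most one stopped row.

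The positive parts use Alg 2. Two rows are *$q$-separated* at time $t$ if their $D_q$-distance exceeds $2/q$ and neither doubts the other at level $q$.

> **Algorithm 2: Clustering by Pairwise Verdicts** (time-step $t$, parameter $e\ge0$)
>
> 1. Let $E_t:=\{i\le h:n_i(t)\le h\}$, for the least $h\ge0$ at which this set has at least $e$ elements.
> 2. For each pair $j\ne j'$, find the least $q\le t$ at which one of the following holds.
>    - (A) Rows $j$ and $j'$ are $q$-separated.
>    - (B) There are disjoint sets $G_1,\dots,G_{k-1}$, each of $r$ visible rows from $(1..q)\setminus E_t$, such that every row of each $G_a$ is $q$-separated from $j$, from $j'$, and from all rows of the other sets.
>
>    The verdict is "different" if (A) holds at this $q$, and "same" in all other cases.
> 3. For $j=1,\dots,N(t)$, list the rows $1..j-1$ by decreasing length. Give $j$ a label in $1..k$ that agrees with its verdicts on the longest possible initial part of this list.

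The proofs are in Section 3.1. The idea is as follows. A stopped row does harm only if its frequencies are far from those of its law. Outside an event of probability $\delta$, this happens only if the row is shorter than a high quantile of the settling time. A growing row of the same law estimates that quantile, and so eventually doubts the stopped row forever. A growing row, on the other hand, outgrows the doubts of any finite set of rows. Hence we need not know which row is the right judge, and can let finitely many rows all judge. Condition (C) ensures that a right judge is among them.

### 3.1 Proofs

**Proposition 3.1.** There are events $\Omega_\delta\subseteq\Omega_0$, determined by $\mathbf X$, with $P(\Omega_0)=1$ and $P(\Omega_\delta)\ge1-\delta$, such that the following hold for every schedule and all $q,i,j$.

**(a)** On $\Omega_0$, in either model, suppose $i$ grows. Then $D_q(\mathbf x_i^t,\rho_{c(i)})\to0$, and eventually $j$ does not doubt $i$ at level $q$.

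**(b)** On $\Omega_\delta$, in the faithful model, suppose $i$ stops, $j$ grows and $c(i)=c(j)$. Then either $j$ eventually doubts $i$ at level $q$, or eventually $D_q(\mathbf x_i^t,\rho_{c(i)})\le1/q$.

**Proof.** Let $Y$ have a stationary ergodic law $\rho$. Its frequencies converge almost surely, so $\rho(\tau_q>\ell)\to0$ as $\ell\to\infty$. The events $\{\tau_q(Y_{1..h})>\ell\}$ increase with $h$ to $\{\tau_q(Y)>\ell\}$. For $m\ge h$,
$$\frac1m\sum_{a=1}^{m-h+1}\mathbb I\{\tau_q(Y_{a..a+h-1})>\ell\}\le F_q(Y_{1..m},\ell)\le\frac1m\sum_{a=1}^m\mathbb I\{\tau_q(Y_{a..\infty})>\ell\}.$$
Apply Birkhoff's theorem to both sides and then let $h\to\infty$. This gives
$$\lim_{m\to\infty}F_q(Y_{1..m},\ell)=\rho(\tau_q>\ell)\quad\text{a.s.}\tag{1}$$
Let $\Omega_0$ be the event that, in every row, (1) holds for all $q,\ell$ and the frequency of every cube converges to its probability. Put
$$\ell_{q,i}:=\min\{\ell\ge1:\rho_{c(i)}(\tau_q>\ell)\le\alpha_{q,i}\},\qquad \Omega_\delta:=\Omega_0\cap\bigcap_{q,i}\{\tau_q(X^i)\le\ell_{q,i}\}.$$
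Since $\sum_{q,i}\alpha_{q,i}=\delta$, the union bound gives $P(\Omega_\delta)\ge1-\delta$.

(a) The first claim follows from the definition of $\Omega_0$. If $j$ stops, then $F_q(\mathbf x_j^t,n_i(t))=0$ once $n_i(t)$ reaches the final length of $j$, whatever the content of $j$. If $j$ grows, choose $\ell$ with $\rho_{c(j)}(\tau_q>\ell)<\alpha_{q,i}$. By (1), eventually $F_q(\mathbf x_j^t,n_i(t))\le F_q(\mathbf x_j^t,\ell)<\alpha_{q,i}$.

(b) Let $n$ be the final length of row $i$. If $n<\ell_{q,i}$, then $F_q(\mathbf x_j^t,n)\to\rho_{c(i)}(\tau_q>n)>\alpha_{q,i}$, so $j$ eventually doubts $i$. Otherwise $n\ge\tau_q(X^i)$, so $D_q(X^i_{1..n},X^i_{1..n'})\le1/q$ for all $n'\ge n$. Let $n'\to\infty$. ∎

**Proof of Theorem 3.1. i. Consistency:** Fix an outcome in $\Omega_\delta$ and a schedule satisfying (C). If no row stops, the argument uses only Proposition 3.1(a), and so is valid on $\Omega_0$.

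Say that level $q$ *covers* a law if some growing row $j\le\varphi(q)$ has that law. By (C), level $q$ covers the law of every row $i\le q$. For fixed $q$ and $i$, Proposition 3.1 gives two facts.

- **(T1)** If $i$ grows, it is eventually trusted at level $q$.
- **(T2)** If $q$ covers $\rho_{c(i)}$, then eventually, whenever $i$ is trusted at level $q$, we have $D_q(\mathbf x_i^t,\rho_{c(i)})\le1/q$.

By (C), each law has a growing row. Choose $q^*$ so large that each law has a growing row in $1..q^*$, and that $D_{q^*}(\rho_a,\rho_{a'})>7/q^*$ for all $a\neq a'$. At level $q^*$, by (T2), two trusted rows in $1..q^*$ are eventually within $2/q^*$ if they have the same law, and more than $5/q^*$ apart otherwise. By (T1), each law eventually has such a row. So the scan finds $k$ centres, and the level used by the algorithm is eventually at most $q^*$.

Fix $M\ge\varphi(q^*)$. Take $t$ so large that the level used is some $q\le q^*$, and that (T1) and (T2) are in force for all levels up to $q^*$ and all rows up to $M$.

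Two centres with the same law would be within $2/q$ of each other. Hence the centres have $k$ different laws, and we may name the labels so that $c(z_a)=a$. Since every $z_a\le q$, level $q$ covers all the laws, and (T2) applies to all rows up to $M$.

A trusted row $i\le M$ is therefore within $2/q$ of $z_{c(i)}$, and more than $5/q-2/q=3/q$ from every other centre. It receives label $c(i)$. By (T1), this settles all growing rows up to $M$.

Among the finitely many rows $1..\varphi(q^*)$, every growing row is eventually longer than every stopped row. The set $J$ contains a growing row of each law, and all its trusted rows are labelled correctly. So for large $t$, the row $\mathbf y_a$ is one of finitely many growing rows of law $\rho_a$.

Let $i\le M$ be a recoverable stopped row with final content $\mathbf x$. Then $\nu(\mathbf y_a,[\mathbf x])\to\rho_a([\mathbf x])$ for each $a$, and the limit has its unique maximum at $a=c(i)$. So for large $t$, row $i$ receives label $c(i)$ also when it is untrusted. As $M$ is arbitrary, the claim follows.

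**ii. Computational Complexity:** Write $N,n,Q$ for $N(t),n_{\max},Q(t)$. Prefix counts of the cubes $B_1,\dots,B_Q$ in all rows take $\mathcal O(Q^2Nn)$ operations. They give the frequency of each of these cubes in any segment in constant time.

The settling time of one suffix is found in $\mathcal O(qn)$ operations, by a backward pass that keeps the running maximum and minimum of each frequency. So the table $\ell\mapsto\max_{j\in J}F_q(\mathbf x_j^t,\ell)$ costs $\mathcal O(qNn^2)$, and it determines the trusted rows. Steps 2 and 3 cost $\mathcal O(qkN)$. Step 4 is run once and costs $\mathcal O(kNn^2)$. Summing over $q\le Q$ gives the bound. ∎

**Proposition 3.2.** Suppose that each cluster has at least $r$ growing rows and that $d\ge e$ rows stop, where $d=\infty$ is allowed. Then Alg 2 is consistent on the growing rows:

**(a)** on $\Omega_0$, in either model, if $d-e<r$;

**(b)** on $\Omega_\delta$, in the faithful model, if $d-e<2r$ or $k=2$.

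**Proof.** For fixed $h$, the set $\{i\le h:n_i(t)\le h\}$ is eventually constant and then consists of stopped rows. For some $h$ this limit has at least $e$ elements. So $E_t$ is eventually a fixed set of stopped rows, and at most $d-e$ stopped rows lie outside it.

By Proposition 3.1, for each $q$, two given rows with the same law are eventually not $q$-separated, provided both grow. In case (b) it is enough that one of them grows.

Fix growing rows $j\neq j'$. Choose $q^*$ so that each law has $r$ growing rows in $1..q^*$, and distinct laws are more than $2/q^*$ apart in $D_{q^*}$. Any two growing rows with different laws are eventually $q^*$-separated.

Suppose $c(j)=c(j')$. Then (B) eventually holds at $q^*$, with the sets made of growing rows of the other $k-1$ laws. Also, (A) eventually fails at all $q\le q^*$. The verdict is eventually "same".

Suppose $c(j)\ne c(j')$. Then (A) eventually holds at $q^*$. Assume that (B) holds at some $q\le q^*$ at a large time. Pick one row from each $G_a$, a growing one if possible. In case (a) all the picked rows grow. In case (b) at most one stops. Together with $j$ and $j'$ they form $k+1$ pairwise $q$-separated rows, which must then have $k+1$ different laws. This is impossible, so the verdict is eventually "different".

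It remains to check Step 3. We use induction over the growing rows $j$. Eventually the growing rows before $j$ are partitioned correctly, have correct verdicts with $j$, and form an initial part of the list. Some label agrees with all these verdicts: the label of an earlier growing row with the law of $j$, or, if there is none, a label unused by the earlier growing rows. The chosen label therefore agrees with all of them too. ∎

**Proposition 3.3.** Let $\Theta$ be a countable product of nonempty complete metric spaces. Let $f_t:\Theta\to\mathbb R$ be continuous, with $\liminf_t f_t\ge p$ on a dense $G_\delta$ set $G$. For each $\varepsilon>0$ there are $\theta^*\in G$, a finite set of coordinates and a time $T$ such that $f_t(\theta)\ge p-\varepsilon$ for all $t\ge T$ and all $\theta$ that agree with $\theta^*$ on those coordinates.

**Proof.** The closed sets $\{\theta:f_t(\theta)\ge p-\varepsilon\text{ for all }t\ge T\}$, $T\in\mathbb N$, cover $G$. By the Baire category theorem, one of them has nonempty interior. Take $\theta^*\in G$ in that interior, together with a basic neighbourhood of $\theta^*$ inside it. ∎

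**Proof of Theorem 3.2.**

**Achievability:** If $s<r$, Alg 2 with $e=0$ has confidence $1$ in both models. If $k=2$, it has confidence at least $1-\delta$ in the faithful model.

The remaining lower bounds are trivial for $s=\infty$, so let $s$ be finite. In the corrupted model, draw $v$ uniformly from $0..\lfloor s/r\rfloor$, once, and set $e=vr$. With probability $1/(1+\lfloor s/r\rfloor)$ we have $0\le d-e<r$, and Proposition 3.2(a) applies. In the faithful model, draw $v$ uniformly from $0..L$ and set $e=2vr$. Proposition 3.2(b) gives confidence at least $(1-\delta)/(1+L)$, and $\delta$ is arbitrary.

**Reduction of the upper bounds:** We can repeat every row $r$ times. We can also add clusters by placing in front $r$ growing constant rows for each of the values $-1,-2,\dots$ as needed. An algorithm for the enlarged instances yields one for the original instances. So it suffices to prove, for each integer $L\ge1$,
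$$p_C(2,1,L)\le\frac1{L+1},\qquad p_F(2L+1,1,2L)\le\frac1{L+1},\tag{2}$$
and to prove the last claim of iii for $k=2$. The case $s=\infty$ of i follows by letting $L\to\infty$.

**The processes:** A *refresh chain* with rate $\lambda$ on a finite set starts from the uniform law. At each step it is redrawn uniformly with probability $\lambda$, and otherwise stays where it is. It is stationary, and its law is invariant under permutations of the states. It is mixing if $\lambda>0$ and constant if $\lambda=0$. A countable family of independent mixing processes is jointly mixing, so a measurable function of their current states is a stationary ergodic process.

For $m\in\mathbb N$, let $u(m)\in0..L$ be the residue of $m$ modulo $L+1$. Put $\Sigma_u:=\{2u+2,2u+3\}$. Take the following independent objects:

- for each $m$, a refresh chain $(V^m,Z^m)$ on $\mathbb Z_{2^m}\times\{-1,1\}$ with rate $\lambda_m\in[0,2^{-m}]$;
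- for each $m$, a refresh chain $S^m$ on $\Sigma_{u(m)}$ with rate $2^{-m}$;
- i.i.d. variables $U_n$, uniform on $[0,1]$.

By the Borel–Cantelli lemma, at each position $n$ only finitely many $V^m_n$ are zero. Define
$$x_n:=\begin{cases}S^m_n&\text{if $m$ is the largest index with }V^m_n=0,\\[2pt] \mathbb I\{U_n<\frac12+\frac13\sum_m2^{-m}Z^m_n\}&\text{if there is no such index.}\end{cases}$$
For $u\in0..L$, define $y^u$ in the same way, with $Z^m$ replaced by $-Z^m$ for all $m$ of residue $u$.

Call $m$ *frozen* if $\lambda_m=0$. Suppose that finitely many indices are frozen and that their residues are distinct. Call the values of the frozen chains *regular* if $V^m\ne0$ for every frozen $m$. Conditionally on regular values, the following hold.

- **(P1)** The processes $x,y^0,\dots,y^L$ are stationary ergodic. If no frozen index has residue $u$, then $y^u$ has the law of $x$.
- **(P2)** The process $x$ and the processes $y^{u(m)}$, for frozen $m$, give pairwise different positive probabilities to the symbol $1$.

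(P1) follows from mixing and permutation invariance. For (P2), let $\kappa:=\prod_{m\text{ not frozen}}(1-2^{-m})>0$. Then
$$P(x_n=1)=\kappa\Big(\frac12+\frac13\sum_{m\text{ frozen}}2^{-m}Z^m\Big),$$
and passing to $y^{u(m)}$ changes this by $\pm\frac23\kappa2^{-m}$.

**The scheme:** Fix an algorithm with confidence $p$ and a number $\varepsilon\in(0,1)$. In both constructions below, $N(t)=t+3L+1$. Certain rows are *driven* by a bit sequence $g_u\in\{0,1\}^{\mathbb N}$, meaning that their length at time $t$ is $1+g_{u,1}+\dots+g_{u,t}$. All other visible rows have length $t$.

The parameter $\theta$ consists of the rates $\lambda_m$ and the bits $g_{u,t}$. In the second construction it also includes, for each row after the first $3L+1$, an *offset* from a countable discrete set.

The probability $P_\theta$ of any event concerning the output at time $t$ is continuous in $\theta$ for the product topology. Indeed, only finitely many bits and offsets matter by time $t$. When these agree, the observations can be coupled so that they differ with probability at most $t\sum_m|\lambda_m-\lambda'_m|$. The terms of this sum are bounded by $2^{-m}$.

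We fix coordinates of $\theta$ in stages $v=0,\dots,L$. Call a choice of the remaining free coordinates *generic* if all free rates are positive and every $g_u$ that is not completely fixed contains infinitely many ones. Each $g_u$ will have either finitely many or all of its bits fixed, so the generic choices form a dense $G_\delta$ set.

We shall define events $A_0(t),\dots,A_L(t)$ concerning the output at time $t$, pairwise disjoint for each $t$. At stage $v$ we show that
$$\liminf_{t\to\infty} P_\theta(A_v(t))\ge p-\varepsilon\quad\text{for all generic }\theta.\tag{3}$$
We then end the stage by applying Proposition 3.3. This fixes finitely many more coordinates, with all newly fixed rates positive. It guarantees $P_\theta(A_v(t))\ge p-2\varepsilon$ for all $t\ge T_v$, *whatever values the remaining coordinates are later given*.

After stage $L$, complete $\theta$ arbitrarily and take $t\ge\max_vT_v$. Disjointness gives $(L+1)(p-2\varepsilon)\le1$. Letting $\varepsilon\to0$ proves (2). It remains to establish (3) in each model.

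**The corrupted model:** The rows are $x,y^0,\dots,y^L$, followed by copies of $x$. Row $y^u$ is driven by $g_u$. Let $A_v(t)$ be the event that $v$ is the largest $u$ for which the output separates $y^u$ from $x$.

Begin stage $v$ as follows. If $v\ge1$, set all free bits of $g_{v-1}$ to zero. Then freeze an index $m_v$ of residue $v$ whose rate is still free and which satisfies $2^{-m_v}\le\varepsilon/(L+1)$.

For generic $\theta$, exactly the rows $y^0,\dots,y^{v-1}$ stop, and the frozen values are regular with probability at least $1-\varepsilon$. Condition on regular values. By (P1) and (P2), all growing rows have the law of $x$, except $y^v$, which has a different law. Regarding the stopped rows as corrupted copies of $x$, we have an admissible instance. Consistency on its growing rows implies that $A_v(t)$ eventually holds. Fatou's lemma gives (3).

**The faithful model:** The rows are as follows.

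1. First come $x,y^1,\dots,y^L$.
2. Next, for each $u\in1..L$, comes a pair of constant rows driven by $g_u$. One shows an independent uniform symbol $W_u\in\Sigma_u$, and the other shows the other symbol of $\Sigma_u$.
3. Each later row has an offset $(m,a)$, with $m\in\mathbb N$ and $a\in\mathbb Z_{2^m}$. It is defined like $x$, with $V^m$ replaced by $V^m+a$.

Let $A_v(t)$ be the event that, for each $u\in1..L$, the output separates $y^u$ from $x$ if and only if $u\le v$.

Stage $0$ begins with nothing fixed. Begin stage $v\ge1$ by setting all free bits of $g_v$ to zero, so that pair $v$ stops at some length $h_v$. Then freeze an index $m_v$ of residue $v$ whose rate is still free and which satisfies
$$(2h_v+1)2^{-m_v}\le\varepsilon/L.\tag{4}$$
Finally, give the offsets $(m_v,a)$, $a\in\mathbb Z_{2^{m_v}}$, to $2^{m_v}$ rows whose offsets are still free.

Let $\theta$ be generic at stage $v$. Condition on regular frozen values and on $W_{v+1},\dots,W_L$. All growing rows are then stationary ergodic. A row with offset $(m,a)$ is of one of three kinds.

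- If $m$ is not frozen, it has the law of $x$, by permutation invariance.
- If $m=m_u$ and $a\ne-V^m$, it equals $x$.
- If $m=m_u$ and $a=-V^m$, it is the process $Y^u$ given by $Y^u_n=S^{m'}_n$, where $m'$ is the largest element of $\{m_u\}\cup\{m'':V^{m''}_n=0\}$. Such a row exists for each $u\in1..v$.

The process $Y^u$ never shows the symbol $1$. Its law is invariant under swapping the two symbols of $\Sigma_u$. Also,
$$P(Y^u_n\ne S^{m_u}_n)\le\sum_{m>m_u}2^{-m}=2^{-m_u}<\tfrac12.\tag{5}$$
Hence $Y^1,\dots,Y^v$ have distinct laws, none of them a point mass. These laws also differ from those of $x,y^1,\dots,y^v$, which are distinct by (P2). Adding the $2(L-v)$ growing constant rows, the growing rows have exactly
$$v+(v+1)+2(L-v)=2L+1$$
laws.

Now replace each stopped pair $u\le v$ by a conditionally independent copy of $Y^u$ and the image of that copy under the swap. Both new rows have the law of $Y^u$. The result is an admissible *faithful* instance, and consistency on its growing rows implies that $A_v(t)$ eventually holds.

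Couple it with the original instance by taking $W_u$ to be the initial state of the copy of $S^{m_u}$ used in the replacement. The replacement is visible only if, within the first $h_u$ positions, that chain is redrawn or the copy of $Y^u$ departs from it. By (5), this has probability at most $2h_u2^{-m_u}$. The frozen values fail to be regular with probability at most $\sum_{u=1}^v2^{-m_u}$. By Fatou's lemma and (4),
$$\liminf_t P_\theta(A_v(t))\ge p-\sum_{u=1}^v(2h_u+1)2^{-m_u}\ge p-\varepsilon.$$
This is (3), and parts i and ii are proved.

**Probability one:** Let $k=2$. Suppose an algorithm is almost surely consistent on the growing rows of every faithful instance that has at most one stopped row and satisfies (C) with $\varphi(i)=i$. Use the construction for the corrupted model with $L=1$.

At stage $0$ no row stops, so (3) holds with $p=1$.

At stage $1$ only $y^0$ stops, say at length $h$. Condition on regular values and replace $y^0$ by an independent copy of $x$. Since $x$ is the first row, this instance is of the assumed kind. By independence, the algorithm is almost surely consistent when the stopped row shows any fixed word of length $h$ that has positive probability under $x$. There are finitely many such words, so almost surely it is consistent for all of them at once.

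The word $y^0_{1..h}$ is almost surely one of these words. Indeed, given all the chains, $x$ and $y^0$ agree wherever some $S^m$ is shown. At the other positions, $x$ shows independent bits, each taking either value with probability at least $1/6$.

So (3) holds with $p=1$ at stage $1$ as well. The scheme gives $2(1-2\varepsilon)\le1$, which is false for small $\varepsilon$. This proves the last claim of iii. By the reduction, it also rules out confidence $1$ whenever $s\ge r$. ∎

## 4 Outlook

The assumption that every sequence grows can be dropped at the price of an arbitrarily small failure probability, under (C) or when $k=2$. Theorem 3.2 determines, for all $k,r,s$ and in both models, when that price is zero and when it can be made arbitrarily small.

The exact value of $p_F(k,r,s)$ for $3\le k\le2\lfloor s/2r\rfloor$ remains open. In particular, we do not know whether it is positive for $s=\infty$. The running time in Theorem 3.1 is that of recomputing everything at each step, and is not claimed to improve on the per-symbol bound of [7]. An incremental implementation and an empirical evaluation are left for future work.
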